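\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]

\title{Sharp Degree Thresholds for Equality of Quenched and Annealed Free Energy on Random Regular Factor Graph Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lb}{l^{\mathrm b}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\by}{\pmb{y}}

\begin{document}
\maketitle

\begin{abstract}
Mori showed that the quenched and annealed free energies of the random $(l,r)$-regular factor graph ensemble with a permutation-invariant factor coincide, provided that the replica symmetric assumption is valid.
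We determine the degrees for which the assumption is valid for all such factors at once.
Let $l,r\ge2$ and $(l,r)\ne(2,2)$.
The two free energies are equal for every positive permutation-invariant factor on every finite alphabet if and only if $(r!)^l>r^{r(l-1)}$.
They are equal for every positive permutation-invariant binary factor if and only if $l<1+\log r/((r-1)\log\frac r{r-1})$.
No convexity or high temperature condition is imposed on the factor.
Below the thresholds the annealed formula also holds with hard constraints, if $r$ divides the number of variables and the graph has no parallel edges.
For $l\ge3$ it then gives $\log Z$ up to an error that is bounded in probability.
Above the thresholds the gap between the two free energies can be arbitrarily large.
\end{abstract}

\section{Introduction}
The partition function $Z$ of a random factor graph counts the solutions of constraint satisfaction problems (CSPs) and the weighted codewords of low-density parity-check (LDPC) codes~\cite{MM}.
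The \textit{quenched free energy} $\E[\log Z]$ describes a typical graph and is usually hard to compute.
The \textit{annealed free energy} $\log\E[Z]$ is an upper bound that can be found by counting types.

Building on Vontobel's analysis of graph covers~\cite{Vontobel}, Mori~\cite{Mori} expressed the annealed free energy of the ensemble with variable degree $l$ and factor degree $r$ as the best Bethe value of a fixed point of belief propagation (BP).
He deduced that, for a permutation-invariant factor, the two free energies are equal whenever the replica symmetric (RS) assumption is valid.
This leaves open when the assumption is valid.

The rigorous results that we know for this ensemble restrict the factor.
Coja-Oghlan et al.~\cite{Charting}, \cite{Inference} characterize the equality by a variational problem over distributions of messages, under convexity and balance hypotheses.
The second moment method has settled ferromagnetic pair interactions~\cite{GSVY} and a number of individual constraints.
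These include perfect matchings in hypergraphs~\cite{CFMR}, 1-factorizations of graphs~\cite{Janson}, \cite{MRRW}, 2-in-$r$ occupation problems~\cite{PP}, and recently $k$-factors of graphs~\cite{AH}.
Frieze and P\'erez-Gim\'enez~\cite{FP} recently proved contiguity results for random regular hypergraphs and unions of perfect matchings, which concern the ``all different'' constraint.
The closest result for arbitrary interactions is that of Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV}.
They showed that the second moment always has the right exponent on a different ensemble, that of random regular \textit{bipartite} graphs with pair interactions.

The main result of this paper is that, for a sharply delimited set of degrees, Mori's conclusion holds for \textit{every} positive permutation-invariant factor.
For these degrees no such interaction makes the RS solution wrong, however frustrated it is and however low the temperature.
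We find the exact set of degrees for binary alphabets and for alphabets with at least $r$ letters.
For the alphabet sizes in between, at most one value of $l$ is left undecided for each $r$.

The proof compares the Bethe functional with a relaxation that is additive over replicas, an idea taken from~\cite{GSV}.
A sharp entropy inequality shows that the relaxation loses nothing.
For general alphabets the inequality is due to Bristiel and Caputo~\cite{BC}.
For the binary alphabet we prove a stronger one.
Hard constraints are handled by small subgraph conditioning~\cite{RW}, \cite{Janson}, which we carry out for all the factors together, with no nondegeneracy assumption.

\section{Regular ensemble, annealed free energy and RS solution}\label{sec:pre}
Throughout, $l,r\ge2$ and $\X$ is an alphabet with $q\ge2$ letters.
There are $N$ variable nodes with $l$ sockets each, and $M=lN/r$ factor nodes with $r$ ordered sockets each.
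Variable sockets are joined to factor sockets by a uniformly random bijection.
The law of the graph is $\Prb$, and $\Prb_0$ is this law conditioned on having no parallel edges.
The conditioning event has probability bounded away from zero.
We let $N\to\infty$ along multiples of $r$, and write w.h.p.\ for ``with probability tending to one''.

A \textit{factor} is a function $f:\X^r\to\mathbb{R}_{\ge0}$ that is not identically zero.
It is \textit{symmetric} if it is invariant under permutations of its arguments.
The partition function is
\begin{equation*}
Z=Z(f):=\sum_{\pmb\sigma\in\X^N}\prod_a f(\pmb\sigma_{\partial a}),
\end{equation*}
and the Gibbs distribution is proportional to the summand.

Let $H$, $D$ and $I$ denote entropy, divergence and mutual information.
For a distribution $\mu$ on $\X^r$, let $\mu_i$ be its marginals and $\bar\mu:=\frac1r\sum_i\mu_i$.
Put $\alpha:=(l-1)/l$ and
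\begin{align*}
B_f(\mu)&:=H(\mu)+\sum_{\bx}\mu(\bx)\log f(\bx)-\alpha rH(\bar\mu),\\
\phi(f)&:=\frac lr\max_\mu B_f(\mu).
\end{align*}
The maximizers of $B_f$ are called \textit{dominant types}.
They form a compact set $\M$.

If $M\mu$ and $N\bar\mu$ are integer vectors, the assignments for which the factor nodes have type $\mu$ contribute
\begin{equation}\label{eq:first}
\frac{\binom N{N\bar\mu}\binom M{M\mu}}{\binom{lN}{lN\bar\mu}}\prod_{\bx}f(\bx)^{M\mu(\bx)}=N^{O(1)}e^{MB_f(\mu)}
\end{equation}
to $\E[Z]$~\cite{Mori}.
Since $l$ divides $M$, we may take all entries of $M\mu$ to be multiples of $l$, and then $N\bar\mu$ is an integer vector.
Hence $\E[Z]=N^{O(1)}e^{N\phi(f)}$.

For positive symmetric $f$, the RS solution of~\cite[Sec.~V]{Mori} is
\begin{equation*}
-F_{\rm RS}:=\sup_{\Phi,\hat\Phi}\Big\{\frac lr\langle\log\mathcal Z_f\rangle+\langle\log\mathcal Z_v\rangle-l\langle\log\mathcal Z_{fv}\rangle\Big\},
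\end{equation*}
where
\begin{gather*}
\mathcal Z_f:=\sum_{\bx}f(\bx)\prod_{i=1}^rm_i(x_i),\qquad
\mathcal Z_v:=\sum_x\prod_{i=1}^l\hat m_i(x),\\
\mathcal Z_{fv}:=\sum_xm_1(x)\hat m_1(x).
\end{gather*}
Here $m_i\sim\Phi$ and $\hat m_i\sim\hat\Phi$ are independent random distributions on $\X$, and $\langle\cdot\rangle$ is their expectation.
The supremum is over fixed points of density evolution.
This means that, after normalization, $\prod_{i<l}\hat m_i$ has law $\Phi$ and $\sum_{x_2,\dots,x_r}f(\cdot,x_2,\dots,x_r)\prod_{i\ge2}m_i(x_i)$ has law $\hat\Phi$.
The \textit{RS assumption} is the statement $\lim\frac1N\E[\log Z]=-F_{\rm RS}$.
Point masses at BP fixed points are allowed in the supremum, which gives~\cite{Mori}
\begin{equation}\label{eq:rslower}
-F_{\rm RS}\ge\phi(f).
\end{equation}

\section{Thresholds for equality of quenched and annealed free energy}
Let $e_r:=(r-1)\log\frac r{r-1}$, which increases with $r$.
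The two thresholds are
\begin{equation*}
l^*_r:=\frac{r\log r}{\log(r^r/r!)},\qquad \lb_r:=1+\frac{\log r}{e_r}.
\end{equation*}
The inequality $l<l_r^*$ is the same as $(r!)^l>r^{r(l-1)}$.
The number $\lb_r$ is the perfect matching threshold of~\cite{CFMR}.

Differentiation shows that $\lb_r$ increases with $r$.
Since $\sum_{m=2}^re_m=\log(r^r/r!)$, the number $l_r^*$ is the average of $\lb_2,\dots,\lb_r$ with weights $e_2,\dots,e_r$, so it also increases.
The bounds $\sum_{m=2}^re_m<re_r$ and $e_r\ge\log2$ then give
\begin{equation}\label{eq:order}
\lb_r-1<l_r^*\le\lb_r\le r.
\end{equation}
Both thresholds are $\log r+O(1)$.
The first few ranges are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$l$&2&3&4&5\\\hline
$l<l^*_r$&$r\ge3$&$r\ge12$&$r\ge42$&$r\ge131$\\
$l<\lb_r$&$r\ge3$&$r\ge7$&$r\ge19$&$r\ge53$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
Let $(l,r)\ne(2,2)$, and consider the following two statements about an alphabet of size $q$.
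\begin{itemize}
\item[(Q)] $\lim\frac1N\E[\log Z]=\phi(f)$ for every positive symmetric $f$.
\item[(R)] The RS assumption is valid for every positive symmetric $f$.
\end{itemize}
If $q\ge r$, each is equivalent to $l<l_r^*$.
If $q=2$, each is equivalent to $l<\lb_r$.
For every $q$, both hold if $l<l_r^*$ and both fail if $l>\lb_r$.
In all these cases of failure, $\phi(f)-\limsup\frac1N\E[\log Z]$ is unbounded over positive symmetric $f$.
\end{theorem}
The proof is in Appendix~\ref{apdx:main}.
Below the thresholds much more is true.
We refer to the following degree condition:
\begin{equation}\label{eq:A}
l<l_r^*,\qquad\text{or}\qquad q=2\ \text{ and }\ l<\lb_r.
\end{equation}
By~\eqref{eq:order}, it implies $r>l$, and in particular $r\ge3$.

\begin{theorem}\label{thm:hard}
Assume~\eqref{eq:A}, and let $f$ be symmetric, possibly with zeros.
Statements (a) and (c) below hold under $\Prb_0$, and also under $\Prb$ if $f$ is positive.
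\begin{itemize}
\item[(a)] There is a constant $C$ such that $|\log Z-N\phi(f)|\le C\log N$ w.h.p.
If $l\ge3$ or $f$ is positive, then $\log Z-\log\E[Z]$ is bounded in probability.
\item[(b)] $\lim\frac1N\log\E[Z^n]=n\phi(f)$ for every real $n>0$.
\item[(c)] For every integer $n\ge1$ and every $\epsilon>0$ there is $c>0$ such that the following holds w.h.p.
Except with Gibbs probability $e^{-cN}$, the joint type of $n$ independent Gibbs samples is within $\epsilon$ of $\bar\mu^1\otimes\dots\otimes\bar\mu^n$ for some $\mu^1,\dots,\mu^n\in\M$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{apdx:hard}.
For positive $f$, part (b) justifies both the continuation in $n$ and the exchange of limits in the replica method.
Part (c) says that replicas are asymptotically uncorrelated, apart from the choice of a dominant type for each.

\begin{remark}
Symmetry cannot be dropped for any degrees.
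The indicator $f_0$ of the single word $(1,0,\dots,0)$ has $\phi(f_0)<0$.
The construction in Appendix~\ref{apdx:main} turns it into positive factors with an arbitrarily large gap.
\end{remark}

\section{Dominant types}
Let $t\subset\X^r$ be an orbit under permutations of the coordinates.
Let $U_t$ be the uniform distribution on $t$ and $\nu_t$ its one-coordinate marginal.
Put
\begin{equation*}
\gamma_r^*:=1-\frac1{l_r^*}=\frac{\log r!}{r\log r},\qquad
\gamma_r:=1-\frac1{\lb_r}=\frac{\log r}{\log r+e_r}.
\end{equation*}

\begin{lemma}\label{lem:ent}
Every distribution $\mu$ on an orbit $t$ satisfies
\begin{equation}\label{eq:ent}
D(\mu\|U_t)\ge\gamma\sum_{i=1}^rD(\mu_i\|\nu_t)
\end{equation}
with $\gamma=\gamma_r^*$.
If $q=2$, the same holds with $\gamma=\gamma_r$.
\end{lemma}
The first statement is the subadditivity inequality for permutations of~\cite{BC}, in an equivalent form.
Appendix~\ref{apdx:ent} derives both statements from one recursion.
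The constants are attained by point masses, on a word with $r$ distinct letters and on $(1,0,\dots,0)$, respectively.

We relax $B_f$ by letting each socket have its own marginal:
\begin{equation*}
\Psi_f(\mu):=H(\mu)+\sum_{\bx}\mu(\bx)\log f(\bx)-\alpha\sum_{i=1}^rH(\mu_i).
\end{equation*}
By concavity of entropy, $\Psi_f\ge B_f$, with equality at exchangeable distributions.

\begin{lemma}\label{lem:sym}
Assume~\eqref{eq:A} and let $f$ be symmetric.
Then $\Psi_f$ and $B_f$ have the same maximum and the same maximizers, and every maximizer is exchangeable.
\end{lemma}
\begin{IEEEproof}
Condition~\eqref{eq:A} says that~\eqref{eq:ent} holds with some $\gamma>\alpha$.
Let $\mu$ be supported where $f>0$.
Write $\mu=\sum_tw_t\mu^t$, where $\mu^t$ is a distribution on the orbit $t$, and let $\mu':=\sum_tw_tU_t$.
Then $\mu'$ is exchangeable, has marginal $\bar\mu=\sum_tw_t\nu_t$, and gives $\log f$ the same mean as $\mu$.
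Moreover $H(\mu')-H(\mu)=\sum_tw_tD(\mu^t\|U_t)$.
By convexity of divergence,
\begin{align*}
rH(\bar\mu)-\sum_iH(\mu_i)&=\sum_iD(\mu_i\|\bar\mu)\\
&\le\sum_tw_t\sum_iD(\mu_i^t\|\nu_t).
\end{align*}
Therefore
\begin{equation*}
\Psi_f(\mu')-\Psi_f(\mu)\ge\Big(1-\frac\alpha\gamma\Big)\sum_tw_tD(\mu^t\|U_t),
\end{equation*}
which is positive unless $\mu=\mu'$.
So the maximizers of $\Psi_f$ are exchangeable.
The rest follows from $\Psi_f\ge B_f$.
\end{IEEEproof}
By duality, $\exp\max\Psi_f$ is the norm of the multilinear form $f$ on $\ell^p$ with $p=1/\alpha$.
For $l=2$ the equality of the two maxima is therefore a case of Banach's theorem on symmetric forms~\cite{Banach}.
Nikiforov~\cite{Nikiforov} treated nonnegative forms for $p\ge2$.
We need $p\le2$, and also the description of the maximizers.

The next lemma does not use~\eqref{eq:A}.
\begin{lemma}\label{lem:str}
Let $r\ge3$, and let $\mu$ be an exchangeable dominant type of a symmetric factor $f$.
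Put $\nu:=\bar\mu$, and let $\A$ and $\Omega$ be the supports of $\nu$ and $\mu$.
\begin{itemize}
\item[(i)] $\mu(\bx)\propto f(\bx)\prod_i\nu(x_i)^\alpha$.
Every $\bx\notin\Omega$ with $f(\bx)>0$ has at least two coordinates outside $\A$.
In particular, $\Omega=\X^r$ if $f$ is positive.
\item[(ii)] Join two letters of $\A$ if they occur in a common word of $\Omega$. The resulting graph is connected.
\item[(iii)] Let $K(a,b):=\mu(X_2=b\mid X_1=a)$ for $a,b\in\A$.
The eigenvalues $\theta_1,\dots,\theta_{|\A|-1}$ of $K$ on functions of $\nu$-mean zero satisfy $|\theta_i|\le1/(r-1)$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{apdx:str}.

\section{Moments of partition function and replica method}
For an integer $n\ge1$, $Z^n$ is the partition function of the factor $f^{\otimes n}$ on the alphabet $\X^n$.
\begin{lemma}\label{lem:rep}
Assume~\eqref{eq:A} and let $f$ be symmetric.
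Then $\phi(f^{\otimes n})=n\phi(f)$.
The dominant types of $f^{\otimes n}$ are exactly the products $\mu^1\otimes\dots\otimes\mu^n$ with $\mu^j\in\M$.
\end{lemma}
The proof is in Appendix~\ref{apdx:rep}.
It applies Lemma~\ref{lem:sym} only to $f$ itself.
This is why the binary threshold suffices, although the replicated alphabet is not binary.

\begin{lemma}\label{lem:RS}
Assume~\eqref{eq:A} and let $f$ be positive and symmetric.
Then $-F_{\rm RS}=\phi(f)$.
\end{lemma}
The proof is in Appendix~\ref{apdx:RS}.

\section{Contribution to partition function of fixed type}
An \textit{orbit type} is a vector $u=(u_t)_t$ of nonnegative integers with sum $M$.
It defines the exchangeable distribution $\mu_u:=\sum_t(u_t/M)U_t$.
We call $u$ \textit{admissible} if $v:=N\bar\mu_u$ is an integer vector.
Let $Y_u$ be the number of assignments under which exactly $u_t$ factor nodes see a word of $t$, for every $t$.
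For symmetric $f$ we have $Z=\sum_uZ_u$, where $Z_u:=Y_u\prod_tf(t)^{u_t}$.
As in~\eqref{eq:first}, for admissible $u$,
\begin{equation}\label{eq:Zu}
\E[Z_u]=\frac{N!\,M!}{(lN)!}\prod_{a\in\X}\frac{(lv_a)!}{v_a!}\prod_t\frac{(|t|f(t))^{u_t}}{u_t!},
\end{equation}
which equals $N^{O(1)}e^{MB_f(\mu_u)}$.

Let $C_k$ be the number of cycles with $k$ variable nodes, so that $C_1$ counts pairs of parallel edges.
Put $\kappa:=(l-1)(r-1)$ and $\lambda_k:=\kappa^k/(2k)$.
Let $\xi_k$ be independent Poisson variables with means $\lambda_k$.

\begin{theorem}\label{thm:type}
Assume~\eqref{eq:A}, let $f$ be symmetric and let $\mu\in\M$.
Let $u=u(N)$ be admissible orbit types such that $\mu_u$ has the same support as $\mu$ and $\mu_u\to\mu$.
With $\theta_i$ as in Lemma~\ref{lem:str}, put $\delta_k:=\sum_i\theta_i^k$.
Then, under $\Prb$,
\begin{equation*}
\frac{Y_u}{\E[Y_u]}\xrightarrow{\ d\ }W:=\prod_{k\ge1}(1+\delta_k)^{\xi_k}e^{-\lambda_k\delta_k},
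\end{equation*}
jointly with $C_k\to\xi_k$.
Almost surely $W>0$ on the event $\xi_1=0$.
If $f$ is positive, $W>0$ almost surely.
\end{theorem}
The proof is in Appendix~\ref{apdx:type}.
The set $\M$ may be infinite, and the Hessian of $B_f$ at $\mu$ may be singular, so models at a phase transition are included.

\section{Applications}
\textit{Models on the edges of a regular graph.}
For $l=2$ the factor graph is an $r$-regular multigraph on $M$ vertices with variables on its edges, and $r\mid N$ means that $M$ is even.
It is simple when $C_1=C_2=0$, an event of probability bounded away from zero.
Hence, for every $r\ge3$ and every symmetric vertex weight $f$ with any number of colors, a uniformly random simple $r$-regular graph of even order has $\log Z=N\phi(f)+O(\log N)$ w.h.p.

\textit{Binary models.}
A positive external field $h$ can be absorbed by replacing $f$ with $f(\bx)\prod_ih(x_i)^{1/l}$.
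So for $l<\lb_r$, Theorem~\ref{thm:hard} gives the free energy of matchings, independent sets and 2-colorings of the corresponding random regular hypergraphs, at every fugacity and temperature.
It also covers the weight enumerator polynomial of regular LDPC codes at every positive argument, and the binary CSP of~\cite[Sec.~VI]{Mori}.

\textit{Symmetric CSPs.}
Under~\eqref{eq:A} and $\Prb_0$, every nonempty symmetric constraint is satisfiable w.h.p., with $N^{O(1)}e^{N\phi(f)}$ solutions.
If $f$ is the indicator of one orbit with $s$ distinct letters, then $Z=Y_u$ for a single $u$, and every $\theta_i$ equals $-1/(r-1)$.
Thus $Z/\E[Z]\to W$ with $\delta_k=(s-1)(1-r)^{-k}$, whatever the multiplicities of the letters.
The case $l=s=2$ agrees with~\cite{AH}.
The orbits of $(1,0,\dots,0)$ and $(1,2,\dots,r)$ give the perfect matchings of~\cite{CFMR} and the decompositions of~\cite{Janson}, \cite{MRRW}, \cite{FP}.
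We claim no novelty for these three special cases.

\section{Conclusion}
On the regular ensemble, the validity of the RS assumption for all positive symmetric factors is decided by a single constraint.
This is the ``all different'' constraint when $q\ge r$, and the ``exactly one'' constraint when $q=2$.
If its annealed entropy is positive, the annealed free energy is exact for all those factors.
If it is negative, the error can be arbitrarily large.
For $2<q<r$ we have not decided the case $l_r^*<l<\lb_r$, which contains at most one integer $l$.

\begin{thebibliography}{99}
\bibitem{MM} M. M\'ezard and A. Montanari, \emph{Information, Physics, and Computation}. Oxford University Press, 2009.
\bibitem{Vontobel} P. O. Vontobel, ``Counting in graph covers: A combinatorial characterization of the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Mori} R. Mori, ``Connection between annealed free energy and belief propagation on random factor graph ensembles,'' in \emph{Proc. IEEE ISIT}, 2011.
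\bibitem{Charting} A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, and T. Kapetanopoulos, ``Charting the replica symmetric phase,'' \emph{Commun. Math. Phys.}, vol.~359, 2018.
\bibitem{Inference} A. Coja-Oghlan, M. Hahn-Klimroth, P. Loick, N. M\"uller, K. Panagiotou, and M. Pasch, ``Inference and mutual information on random factor graphs,'' arXiv:2007.07494.
\bibitem{GSVY} A. Galanis, D. \v{S}tefankovi\v{c}, E. Vigoda, and L. Yang, ``Ferromagnetic Potts model: Refined \#BIS-hardness and related results,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
\bibitem{CFMR} C. Cooper, A. Frieze, M. Molloy, and B. Reed, ``Perfect matchings in random $r$-regular, $s$-uniform hypergraphs,'' \emph{Combin. Probab. Comput.}, vol.~5, pp.~1--14, 1996.
\bibitem{Janson} S. Janson, ``Random regular graphs: Asymptotic distributions and contiguity,'' \emph{Combin. Probab. Comput.}, vol.~4, pp.~369--405, 1995.
\bibitem{MRRW} M. Molloy, H. Robalewska, R. W. Robinson, and N. C. Wormald, ``1-factorizations of random regular graphs,'' \emph{Random Struct. Algorithms}, vol.~10, 1997.
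\bibitem{PP} K. Panagiotou and M. Pasch, ``Satisfiability thresholds for regular occupation problems,'' in \emph{Proc. ICALP}, 2019.
\bibitem{AH} K. Adler and S. Haber, ``The number of $k$-factors of a random regular graph,'' arXiv:2611.24593.
\bibitem{FP} A. Frieze and X. P\'erez-Gim\'enez, ``Contiguity of unions of perfect matchings and random regular uniform hypergraphs,'' arXiv:2611.16160.
\bibitem{GSV} A. Galanis, D. \v{S}tefankovi\v{c}, and E. Vigoda, ``Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{BC} A. Bristiel and P. Caputo, ``Entropy inequalities for random walks and permutations,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol.~60, 2024; arXiv:2109.06009.
\bibitem{RW} R. W. Robinson and N. C. Wormald, ``Almost all regular graphs are Hamiltonian,'' \emph{Random Struct. Algorithms}, vol.~5, pp.~363--374, 1994.
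\bibitem{Banach} S. Banach, ``\"Uber homogene Polynome in $(L^2)$,'' \emph{Studia Math.}, vol.~7, 1938.
\bibitem{Nikiforov} V. Nikiforov, ``The $p$-norm of hypermatrices with symmetries,'' arXiv:1906.10787.
\bibitem{OW} E. Ordentlich and M. J. Weinberger, ``A distribution dependent refinement of Pinsker's inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:ent}}\label{apdx:ent}
We use two published inequalities.
The first is~\cite[Theorem~1.1]{BC} for blocks of size $r-1$.
Let $r\ge3$, let $p$ be a distribution on $\{1,\dots,r\}$, let $U$ be uniform on this set, and put $p'_j:=(1-p_j)/(r-1)$.
Then
\begin{equation}\label{eq:BC}
(r-1)D(p'\|U)\le\frac{e_r}{\log r}D(p\|U).
\end{equation}
The second is the refinement of Pinsker's inequality in~\cite{OW}.
For the binary divergence $d$, for $0<\omega\le1/2$ and $x\in[0,1]$,
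\begin{equation}\label{eq:OW}
d(x\|\omega)\ge\frac{\log((1-\omega)/\omega)}{1-2\omega}(x-\omega)^2,
\end{equation}
where the coefficient is $2$ at $\omega=1/2$.

\subsection{The recursion}
Write $\nu:=\nu_t$ and $\mu_j^-:=(r\nu-\mu_j)/(r-1)$, and put
\begin{gather*}
\Delta:=D(\mu\|U_t),\qquad S:=\sum_jD(\mu_j\|\nu),\\
L:=(r-1)\sum_jD(\mu_j^-\|\nu).
\end{gather*}
For $r=2$ both constants equal $1/2$, and the lemma follows from $\Delta\ge D(\mu_j\|\nu)$.
Let $r\ge3$, and suppose that~\eqref{eq:ent} holds with a constant $\gamma>0$ for all orbits in $\X^{r-1}$.
We claim that
\begin{equation}\label{eq:rec}
r\Delta\ge S+\gamma\big((r-1)S-L\big).
\end{equation}

Let $X\sim\mu$.
Under $U_t$, given that one coordinate is $a$, the others are uniform on an orbit in $\X^{r-1}$ with marginal $K_t(a,\cdot):=(r\nu-\delta_a)/(r-1)$.
The chain rule and the hypothesis give, for each $i$,
\begin{equation*}
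\Delta\ge D(\mu_i\|\nu)+\gamma\sum_{j\ne i}\Delta_{j|i},
\end{equation*}
where $\Delta_{j|i}:=\E\,D(\mathrm{Law}(X_j|X_i)\|K_t(X_i,\cdot))$.

Fix $j$, and let $J$ be an independent uniform index different from $j$.
The pair $(X_j,X_J)$ has law $\mu_j(b)K_t(b,a)$, and $X_J$ has law $\mu_j^-$.
The divergence of this pair from $\nu(b)K_t(b,a)=\nu(a)K_t(a,b)$ is $D(\mu_j\|\nu)$.
By convexity and the chain rule,
\begin{align*}
\frac1{r-1}\sum_{i\ne j}\Delta_{j|i}&\ge\E\,D(\mathrm{Law}(X_j|X_J)\|K_t(X_J,\cdot))\\
&=D(\mu_j\|\nu)-D(\mu_j^-\|\nu).
\end{align*}
Summing over $i$ and $j$ proves~\eqref{eq:rec}.

\subsection{General alphabets}
For a letter $a$ of multiplicity $k_a\ge1$ in $t$, the numbers $p^a_j:=\mu_j(a)/k_a$ form a distribution on $\{1,\dots,r\}$.
We have
\begin{equation*}
S=\sum_ak_aD(p^a\|U),\qquad L=(r-1)\sum_ak_aD((p^a)'\|U).
\end{equation*}
By~\eqref{eq:BC}, $(r-1)S-L\ge S(r-1)\log(r-1)/\log r$.
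Now~\eqref{eq:rec} with $\gamma=\gamma^*_{r-1}$ gives $r\Delta\ge S\log r!/\log r$, as required.

\subsection{The binary alphabet}
Let the rarer letter be $1$, with multiplicity $k\le r/2$.
The case $k=0$ is trivial.
If $k=1$, put $p_j:=\mu_j(1)$.
Then $\Delta=D(p\|U)$ and $S=D(p\|U)+(r-1)D(p'\|U)$, so~\eqref{eq:BC} is the claim.

Let $k\ge2$, so that $r\ge4$.
We show below that
\begin{equation}\label{eq:LS}
L\le S/\lb_r=(1-\gamma_r)S.
\end{equation}
Given this, \eqref{eq:rec} yields $r\Delta\ge S\,[1+\gamma_{r-1}(r-2+\gamma_r)]$.
Put $A_r:=\log r+e_r=r\log r-(r-1)\log(r-1)$, so that $\gamma_r=\log r/A_r$.
Then
\begin{equation*}
(r-2+\gamma_r)A_r=(r-1)(\log(r-1)+e_r)\ge(r-1)A_{r-1}.
\end{equation*}
So the bracket is at least $1+(r-1)\log(r-1)/A_r=r\gamma_r$, which completes the induction.

We prove~\eqref{eq:LS} term by term.
Put $\omega:=k/r$, $x:=\mu_j(1)$ and $x':=\mu_j^-(1)=(k-x)/(r-1)$.
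Then $x'-\omega=-(x-\omega)/(r-1)$.
The function $g(z):=1/(z(1-z))$ is convex, so Taylor's formula gives
\begin{align*}
d(x'\|\omega)&=(x'-\omega)^2\int_0^1(1-s)\,g(\omega+s(x'-\omega))\,\mathrm ds\\
&\le(x'-\omega)^2\Big(\frac{g(\omega)}3+\frac{g(x')}6\Big).
\end{align*}
The point $x'$ lies between $(k-1)/(r-1)$ and $k/(r-1)$.
Since $k\ge2$ and $r-k\ge2$, the value of $g$ at both ends is at most $2(r-1)^2/(k(r-k))$.
Hence $g(x')\le2g(\omega)(r-1)^2/r^2$.

Let $y:=\log((1-\omega)/\omega)$, so that $(1-2\omega)g(\omega)=2\sinh y$.
Combining the above with~\eqref{eq:OW},
\begin{equation*}
(r-1)d(x'\|\omega)\le\frac{r^2+(r-1)^2}{3r^2(r-1)}\cdot\frac{2\sinh y}y\,d(x\|\omega).
\end{equation*}
The coefficient increases with $y$, so it is largest at $k=2$.
Its value there is $R_4=25/72$ for $r=4$, and for $r\ge5$ it is
\begin{equation*}
R_r=\frac{(r^2+(r-1)^2)(r-4)}{6r(r-1)(r-2)\log\frac{r-2}2}\le\frac1{3\log\frac{r-2}2}.
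\end{equation*}

It remains to check that $R_r\lb_r\le1$.
For $r=4,5,6,7$ we have $R_r<0.35,\,0.29,\,0.25,\,0.23$ and $\lb_r<2.61,\,2.81,\,2.97,\,3.11$, respectively.
For $r\ge8$, the bound $e_r\ge e_8$ gives
\begin{equation*}
\lb_r\le1+1.07\log r\le3\log\frac{r-2}2.
\end{equation*}
The last inequality holds at $r=8$, where $3.23<3.29$ separates the two sides, and its right side grows faster.

\section{Proof of Lemma~\ref{lem:str}}\label{apdx:str}
(i) For every $\mu'$ we have $-H(\bar\mu')\ge\sum_a\bar\mu'(a)\log\nu(a)$, with equality at $\mu'=\mu$.
So $\mu$ also maximizes
\begin{equation*}
H(\mu')+\sum_{\bx}\mu'(\bx)\log\Big(f(\bx)\prod_i\nu(x_i)^\alpha\Big),
\end{equation*}
which gives the formula.
In particular, $\Omega=\{\bx\in\A^r:f(\bx)>0\}$.
If $f(\bx)>0$ and exactly one coordinate of $\bx$ is outside $\A$, then
\begin{equation*}
B_f((1-\epsilon)\mu+\epsilon\delta_{\bx})-B_f(\mu)=(1-\alpha)\epsilon\log\frac1\epsilon+O(\epsilon).
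\end{equation*}
This is positive for small $\epsilon$, a contradiction.

(ii) Decompose $\mu=\sum_cw_c\mu^c$ according to the connected components.
The $\mu^c$ use disjoint sets of letters, so
\begin{equation*}
B_f(\mu)=\sum_cw_cB_f(\mu^c)-(\alpha r-1)H(w).
\end{equation*}
Since $\alpha r\ge3/2$, maximality forces $H(w)=0$.

(iii) The matrix $K$ is self-adjoint in $L^2(\nu)$.
Let $\varphi_i$ be an orthonormal eigenbasis of the functions of mean zero, with eigenvalues $\theta_i$.
Put $G(\bx):=\sum_k\varphi_i(x_k)$ and $\tau:=1+(r-1)\theta_i$.
The variance of $G$ under $\mu$ is $r\tau$, so $\tau\ge0$.
The distribution $(1+\epsilon G)\mu$ has marginal $(1+\epsilon\tau\varphi_i)\nu$.
The second derivative of $B_f$ along this path at $\epsilon=0$ is $-r\tau+\alpha r\tau^2$, and it cannot be positive.
Hence $0\le\tau\le1/\alpha\le2$, which gives the claim.

\section{Proof of Lemma~\ref{lem:rep}}\label{apdx:rep}
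We show by induction that $\max\Psi_{f^{\otimes n}}=n\max B_f$, and that the maximizers are exactly the stated products.
These products are exchangeable, so the lemma then follows from $\Psi\ge B$.
The case $n=1$ is Lemma~\ref{lem:sym}.

Let $X\in(\X^{n-1})^r$ consist of the first $n-1$ replicas, and let $Y\in\X^r$ be the last one.
We identify random words with their laws.
The chain rule gives
\begin{multline*}
\Psi_{f^{\otimes n}}(X,Y)=\Psi_{f^{\otimes(n-1)}}(X)+\E\,\Psi_f(\mathrm{Law}(Y|X))\\
-\alpha\sum_{i=1}^rI(Y_i;X\mid X_i).
\end{multline*}
So the maximum is $n\max B_f$, and the products attain it.

At any maximizer, the following three facts hold.
\begin{itemize}
\item The law of $X$ is a product of elements of $\M$. It is thus an exchangeable dominant type of $f^{\otimes(n-1)}$.
\item For every $\bx$ in its support, $\mathrm{Law}(Y|X=\bx)$ belongs to $\M$. By Lemma~\ref{lem:sym}, all its marginals equal one distribution $\nu_{\bx}$.
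\item The conditional mutual informations vanish. Hence for every $i$ there is a function $F_i$ with $\nu_{\bx}=F_i(x_i)$.
\end{itemize}

Suppose that distinct letters $a,b\in\X^{n-1}$ occur in a common word of the support.
Since $r\ge3$, the support contains words $(a,b,c,\dots)$ and $(b,a,c,\dots)$ for some $c$.
Thus $F_1(a)=F_3(c)=F_1(b)$.
By Lemma~\ref{lem:str}(ii) applied to the law of $X$, the distribution $\nu_{\bx}$ does not depend on $\bx$.
By Lemma~\ref{lem:str}(i), an element of $\M$ is determined by its marginal.
Hence $Y$ is independent of $X$.

\section{Proof of Lemma~\ref{lem:RS}}\label{apdx:RS}
Fix a fixed point $(\Phi,\hat\Phi)$.
Since $f$ is positive, the messages are bounded away from zero and all expectations below are finite.
Let $\beta:=m_1\hat m_1/\mathcal Z_{fv}$, and put
\begin{gather*}
h:=\langle H(\beta)\rangle,\qquad E:=\Big\langle\sum_x\beta(x)\log m_1(x)\Big\rangle,\\
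\hat E:=\Big\langle\sum_x\beta(x)\log\hat m_1(x)\Big\rangle.
\end{gather*}
Let $b(\bx):=f(\bx)\prod_im_i(x_i)/\mathcal Z_f$ and $b_v:=\prod_{i\le l}\hat m_i/\mathcal Z_v$.
By the fixed point equations, each pair $(b_i,m_i)$ has the law of $(\beta,m_1)$, and each pair $(b_v,\hat m_i)$ has the law of $(\beta,\hat m_1)$.
Computing the entropies of $b$, $b_v$ and $\beta$ gives
\begin{align*}
\langle\log\mathcal Z_f\rangle&=\Big\langle H(b)+\sum_{\bx}b(\bx)\log f(\bx)\Big\rangle+rE,\\
\langle\log\mathcal Z_v\rangle&=h+l\hat E,\\
\langle\log\mathcal Z_{fv}\rangle&=h+E+\hat E.
\end{align*}
The RS functional therefore equals $\frac lr\langle\Psi_f(b)\rangle$.
This is at most $\phi(f)$ by Lemma~\ref{lem:sym}.
The reverse inequality is~\eqref{eq:rslower}.

\section{Proof of Theorem~\ref{thm:type}}\label{apdx:type}
Write $Y:=Y_u$, $\mu_N:=\mu_u$ and $\nu_N:=\bar\mu_u$.
We use $\nu$, $\A$, $\Omega$, $K$ and $\varphi_i$ as in Lemma~\ref{lem:str} and its proof.
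Janson's theorem~\cite[Theorem~1 and Lemma~1]{Janson} applies to $\lambda_k>0$ and $\delta_k\ge-1$ under the following hypotheses.
\begin{itemize}
\item[(J1)] The $C_k$ converge jointly in distribution to the $\xi_k$.
\item[(J2)] Under the law biased by $Y$, the joint factorial moments of the $C_k$ converge to those of independent Poisson variables with means $\lambda_k(1+\delta_k)$.
\item[(J3)] $\E[Y^2]/\E[Y]^2\to\exp(\sum_k\lambda_k\delta_k^2)<\infty$.
\end{itemize}
Its conclusion is the stated joint convergence.
It also states that, almost surely, $W=0$ only if $\xi_k>0$ for some $k$ with $\delta_k=-1$.

We have $1+\delta_k=\operatorname{tr}K^k\ge0$.
If $\bx\in\Omega$, then $K(x_i,x_j)>0$ for all $i\ne j$.
Since $r\ge3$, there are closed walks of lengths 2 and 3 at $x_1$, so $\operatorname{tr}K^k>0$ for all $k\ge2$.
If $f$ is positive, then also $\operatorname{tr}K>0$.
This gives the claims on positivity of $W$, and it remains to verify (J1)--(J3).

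\subsection{Short cycles}
The biased law is generated as follows.
Label the variable nodes with type $v$.
Label the factor nodes by words with orbit type $u$.
Choose both labelings uniformly, and join the sockets by a uniform label-preserving bijection.

There are $(1+o(1))Nl(l-1)\nu(a)$ ways to choose a variable node labeled $a$ with an ordered pair of its sockets.
There are $Mr(r-1)(\nu(a)K(a,b)+o(1))$ ways to choose a factor node with an ordered pair of sockets labeled $(a,b)$.
A prescribed cycle whose variables have labels $a_1,\dots,a_k$ is present with probability $(1+o(1))\prod_j(lN\nu(a_j))^{-2}$.
Dividing by the $2k$ choices of root and direction, the mean of $C_k$ tends to
\begin{equation*}
\frac1{2k}\sum_{a_1,\dots,a_k}\prod_{j=1}^k\kappa K(a_j,a_{j+1})=\lambda_k(1+\delta_k),
\end{equation*}
where $a_{k+1}=a_1$.

For tuples of disjoint cycles the count factorizes in the limit.
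A tuple of distinct cycles that are not disjoint spans more edges than nodes.
Each edge has probability $O(1/N)$, so such tuples contribute $O(1/N)$.
This proves (J2).
The same computation with a single letter proves (J1).

\subsection{Second moment}
Take two independent uniform labelings of the factor nodes with orbit type $u$.
Let $\rho$ be their joint empirical distribution on $\Omega^2$.
We regard a pair of words as a word over $\A^2$, so that $\bar\rho$ is a distribution on $\A^2$.
Both of its marginals equal $\nu_N$.

For $n\in\{N,lN\}$, let $p_n(\bar\rho)$ be the probability that two independent uniform sequences of length $n$ and type $\nu_N$ have joint type $\bar\rho$.
Counting as in~\eqref{eq:first} gives the exact identity
\begin{equation}\label{eq:second}
\frac{\E[Y^2]}{\E[Y]^2}=\sum_{\rho:\ N\bar\rho\text{ integral}}\Pr(\rho)\,\frac{p_N(\bar\rho)}{p_{lN}(\bar\rho)}.
\end{equation}
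By Stirling's formula, each term is $N^{O(1)}e^{-MJ_N(\rho)}$, where
\begin{align*}
J_N(\rho)&:=D(\rho\|\mu_N\otimes\mu_N)-\alpha rD(\bar\rho\|\nu_N\otimes\nu_N)\\
&\phantom{:}=2B_f(\mu_N)-B_{f^{\otimes2}}(\rho).
\end{align*}

\textit{Terms far from the product.}
Suppose that $\limsup J_N(\rho_N)\le0$ along some sequence.
Every limit point of $\rho_N$ is then a dominant type of $f^{\otimes2}$.
By Lemmas~\ref{lem:sym} and~\ref{lem:rep}, it is a product of two exchangeable distributions.
Both give each orbit the same mass as $\mu$, so the limit point is $\mu\otimes\mu$.
Hence the terms outside any fixed neighborhood of $\mu\otimes\mu$ have an exponentially small sum.

\textit{The Hessian.}
Let $V$ be the space of real arrays on $\Omega^2$ whose sums over $t\times\Omega$ and over $\Omega\times t$ vanish for every orbit $t\subset\Omega$.
Then $\rho-\mu_N\otimes\mu_N\in V$.
The function $J_N$ and its gradient along $V$ vanish at $\mu_N\otimes\mu_N$.
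Its Hessian along $V$ does not depend on $N$.
At $\mu\otimes\mu$ the Hessian is $Q_1-\alpha Q_2$, where
\begin{equation*}
Q_1(z):=\sum_{\bx,\by}\frac{z(\bx,\by)^2}{\mu(\bx)\mu(\by)},\qquad
Q_2(z):=r\sum_{a,b}\frac{\bar z(a,b)^2}{\nu(a)\nu(b)}.
\end{equation*}

Put $G_{ij}(\bx,\by):=\sum_k\varphi_i(x_k)\varphi_j(y_k)$.
Since $\bar z$ has zero row and column sums, Parseval's identity gives
\begin{equation*}
Q_2(z)=\frac1r\sum_{i,j}\Big(\sum_{\bx,\by}z(\bx,\by)G_{ij}(\bx,\by)\Big)^2.
\end{equation*}
The arrays $G_{ij}\cdot(\mu\otimes\mu)$ belong to $V$.
The $G_{ij}$ are orthogonal in $L^2(\mu\otimes\mu)$, with squared norms $r\tau_{ij}$, where $\tau_{ij}:=1+(r-1)\theta_i\theta_j$.
So the eigenvalues of $Q_1-\alpha Q_2$ relative to $Q_1$ are the $d:=(|\A|-1)^2$ numbers
\begin{equation*}
1-\alpha\tau_{ij}=\frac{1-\kappa\theta_i\theta_j}l,
\end{equation*}
together with ones.
By Lemma~\ref{lem:str}(iii),
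\begin{equation}\label{eq:KS}
\kappa|\theta_i\theta_j|\le\frac{l-1}{r-1}<1.
\end{equation}
Thus the Hessian is uniformly positive definite on a neighborhood of $\mu\otimes\mu$.

\textit{The lattice.}
Near $\mu\otimes\mu$, the array $M\rho$ ranges over a translate of the lattice $V_{\mathbb Z}$ of integer points of $V$.
Let $\Lambda$ be the lattice of integer arrays on $\A^2$ with zero row and column sums.
It has rank $d$.
The map $z\mapsto r\bar z$ sends $V_{\mathbb Z}$ into $\Lambda$, and we claim that it is onto.

Let $\bx=(a,a',\dots)$ and $\by=(b,b',\dots)$ be in $\Omega$.
Let $\by'$ be $\by$ with its first two entries exchanged.
Then $\delta_{(\bx,\by)}-\delta_{(\bx,\by')}$ belongs to $V_{\mathbb Z}$, and its image is $(\delta_a-\delta_{a'})\otimes(\delta_b-\delta_{b'})$.
By Lemma~\ref{lem:str}(ii), these images generate $\Lambda$.

The array $rM\bar\rho-l\operatorname{diag}(v)$ lies in $\Lambda$, and it lies in $l\Lambda$ exactly when $N\bar\rho$ is integral.
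So the restriction in~\eqref{eq:second} selects one coset of a sublattice of $V_{\mathbb Z}$ of index $l^d$.

\textit{Laplace's method.}
Uniformly near $\mu\otimes\mu$, Stirling's formula gives
\begin{align*}
\Pr(\rho)&\sim c(\rho)M^{-\dim V/2}e^{-MD(\rho\|\mu_N\otimes\mu_N)},\\
\frac{p_N(\bar\rho)}{p_{lN}(\bar\rho)}&\sim l^{d/2}e^{\alpha rMD(\bar\rho\|\nu_N\otimes\nu_N)},
\end{align*}
where $c$ is continuous and positive.
Put $z=\sqrt M(\rho-\mu_N\otimes\mu_N)$.
Then~\eqref{eq:second} is a Riemann sum, with Gaussian domination by~\eqref{eq:KS}.
The same evaluation of $\sum_\rho\Pr(\rho)=1$ fixes the normalizing constant.
Hence~\eqref{eq:second} tends to
\begin{equation*}
l^{-d}\,l^{d/2}\,\frac{\int_Ve^{-(Q_1-\alpha Q_2)/2}}{\int_Ve^{-Q_1/2}}=\prod_{i,j}(1-\kappa\theta_i\theta_j)^{-1/2}.
\end{equation*}
The logarithm of the right side is $\sum_{i,j}\sum_k(\kappa\theta_i\theta_j)^k/(2k)=\sum_k\lambda_k\delta_k^2$.
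This proves (J3).

\section{Proof of Theorem~\ref{thm:hard}}\label{apdx:hard}
We argue under $\Prb_0$.
For positive $f$ the same argument applies under $\Prb$.

\subsection{Logarithmic accuracy, moments and replicas}
Fix $\mu\in\M$.
Choose $u$ with entries divisible by $l$, such that $\mu_u$ has the support of $\mu$ and $\|\mu_u-\mu\|=O(1/N)$.
Then $u$ is admissible and $\E[Z_u]=N^{O(1)}e^{N\phi(f)}$.
By Theorem~\ref{thm:type}, $Z\ge\E[Z_u]/N$ w.h.p.
By Markov's inequality, $Z\le N\E[Z]$ w.h.p.
This is the first claim of (a).

The lower bound in (b) follows, because $\Prb(C_1=0)$ is bounded away from zero.
For the upper bound, take an integer $k\ge n$.
By Lemma~\ref{lem:rep},
\begin{equation*}
\E[Z^n]\le\E[Z^k]^{n/k}=N^{O(1)}e^{nN\phi(f)}.
\end{equation*}

For (c), consider the $n$-tuples of assignments whose joint type is at distance at least $\epsilon$ from all the stated products.
By~\eqref{eq:first}, Lemma~\ref{lem:rep} and compactness, their total weight has mean at most $e^{N(n\phi(f)-3c)}$ for some $c>0$ and large $N$.
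So w.h.p.\ this weight is at most $e^{N(n\phi(f)-2c)}$, while $Z^n\ge e^{N(n\phi(f)-c)}$ by (a).

\subsection{Bounded error}
Markov's inequality bounds $Z/\E[Z]$ from above.
For the lower bound put $\pi(u):=\E[Z_u]/\E[Z]$, so that
\begin{equation*}
\frac Z{\E[Z]}=\sum_u\pi(u)\frac{Y_u}{\E[Y_u]}.
\end{equation*}
It suffices to find sets $\mathcal G_N$ of orbit types with $\pi(\mathcal G_N)\to1$ and the following property: every sequence of types from these sets with $N\to\infty$ has a subsequence to which Theorem~\ref{thm:type} applies.
Indeed, a subsequence argument then gives
\begin{equation*}
\lim_{\eta\to0}\limsup_{N\to\infty}\max_{u\in\mathcal G_N}\Prb_0(Y_u<\eta\E[Y_u])=0.
\end{equation*}
By Markov's inequality, the types with $Y_u<\eta\E[Y_u]$ have $\pi$-mass at most $1/2$, except with a probability that tends to zero as $N\to\infty$ and then $\eta\to0$.
On this event $Z\ge\eta\E[Z]/2$.

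By~\eqref{eq:Zu}, $\pi$ concentrates on types with $\mu_u$ within $o(1)$ of $\M$.
If $f$ is positive, all dominant types have full support, and these types can serve as $\mathcal G_N$.

Now let $l\ge3$.
Fix $\mu\in\M$, with supports $\A$ and $\Omega$.
Let $\mathcal N$ be a small closed neighborhood of $\mu$, on which $\mu'\ge\mu/2$ and $\bar\mu'(\X\setminus\A)\le\epsilon$.
We claim that the types with $\mu_u\in\mathcal N$ that are not supported on $\Omega$ have $\pi$-mass $o(1)$.

Take such a $u$ with $\pi(u)>0$.
Put $s:=\sum_{a\notin\A}v_a$ and $m:=\sum_{t\not\subset\Omega}u_t$.
By Lemma~\ref{lem:str}(i),
\begin{equation*}
1\le s\le\epsilon N,\qquad ls/r\le m\le ls/2.
\end{equation*}
Below, $C$ denotes constants that do not depend on $N$, $u$ or small $\epsilon$.
Choose an orbit type $u'$ supported on $\Omega$, with entries divisible by $l$ and $\|u-u'\|_1\le Cs$.

We compare~\eqref{eq:Zu} for $u$ and $u'$.
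The counts of the letters in $\A$ and of the orbits in $\Omega$ are all of order $N$.
They contribute at most $C^sN^{-(l-1)s}$ and $C^sN^m$ to the ratio, respectively.
The other letters contribute at most $(ls)^{(l-1)s}$.
The other orbits contribute at most $C^m/m!\le C^ss^{-m}$.
Since $(l-1)s-m\ge s/2$, we obtain
\begin{equation*}
\frac{\pi(u)}{\pi(u')}\le C^s\Big(\frac sN\Big)^{(l-1)s-m}\le\Big(\frac{Cs}N\Big)^{s/2}.
\end{equation*}
At most $(Cs)^C$ types $u$ share given values of $u'$ and $s$.
The mass in question is therefore at most $\sum_{1\le s\le\epsilon N}(Cs)^C(Cs/N)^{s/2}$.
This tends to zero when $\epsilon$ is small, which proves the claim.

Cover $\M$ by the interiors of finitely many such neighborhoods.
Let $\mathcal G_N$ consist of the admissible types within $o(1)$ of $\M$ that lie in one of the neighborhoods and are supported on the corresponding $\Omega$.
Then $\pi(\mathcal G_N)\to1$.
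Any sequence of such types has a subsequence that stays in one neighborhood and converges.
Its limit is a dominant type with support exactly $\Omega$, so Theorem~\ref{thm:type} applies.

\section{Proof of Theorem~\ref{thm:main}}\label{apdx:main}
Assume~\eqref{eq:A}, and let $f$ be positive and symmetric.
The variable $\frac1N\log Z$ is uniformly bounded, and it tends to $\phi(f)$ in probability by Theorem~\ref{thm:hard}(a).
This gives (Q), and Lemma~\ref{lem:RS} gives (R).

For the converse, we first note that $l$ never equals a threshold.
The equalities $l=l_r^*$ and $l=\lb_r$ read
\begin{equation*}
(r!)^l=r^{r(l-1)}\quad\text{and}\quad r^l(r-1)^{(r-1)(l-1)}=r^{r(l-1)}.
\end{equation*}
For $r\ge3$ both are impossible, since $r-1$ divides the left sides and is coprime to $r$.
For $r=2$ both force $l=2$, which is excluded.

If $f_0$ is the indicator of an orbit $t$, then
\begin{equation*}
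\phi(f_0)=\frac lr\big(\log|t|-\alpha rH(\nu_t)\big).
\end{equation*}
For an orbit with $r$ distinct letters, this is negative when $l>l_r^*$.
For the orbit of $(1,0,\dots,0)$, it is negative when $l>\lb_r$.
So in each claimed case of failure there is a symmetric $\{0,1\}$-valued factor $f_0$ with $\phi(f_0)<0$.

Put $f_\epsilon:=f_0+\epsilon(1-f_0)$.
As $\epsilon\to0$, the mass that a dominant type of $f_\epsilon$ gives to the zeros of $f_0$ tends to zero.
By continuity of entropy, $\phi(f_\epsilon)\to\phi(f_0)$.
Fix $\epsilon\in(0,1)$ with $\phi(f_\epsilon)<0$.

For $\beta\ge1$, the factor $f_\epsilon^\beta$ is positive and symmetric, and $Z(f_\epsilon^\beta)\le Z(f_\epsilon)^\beta$ on every graph.
By Jensen's inequality,
\begin{equation*}
\limsup_{N\to\infty}\frac1N\E[\log Z(f_\epsilon^\beta)]\le\beta\phi(f_\epsilon),
\end{equation*}
which tends to $-\infty$ as $\beta\to\infty$.
On the other hand, $\phi(f_\epsilon^\beta)\ge\phi(f_0)$ for all $\beta$.
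So the gap is unbounded and (Q) fails.
By~\eqref{eq:rslower}, (R) fails as well.

\end{document}
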